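# Optimal Size and Sharper Ratios for Preclustering Imprecise Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a set of disjoint balls in $\mathbb{R}^d$, each containing one point whose position is unknown. An $(f,\alpha)$-preclustering is a partition of $B$ into at most $f$ subsets whose cost is within a factor $\alpha$ of the best $k$-clustering, wherever the points turn out to be. Abam et al. (Algorithmica 2022) showed that $3k$ subsets give ratio $13.93$ for $k$-center and $k$-median and $194$ for $k$-means, and that a bounded ratio may require $3k-3$ subsets. We improve all of these bounds. For $k$-center with $3k$ subsets we obtain ratio $4+2\sqrt3\approx7.46$ in the plane and $4+2\sqrt6\approx8.90$ in every dimension $d\ge3$, and both values are optimal for every $k\ge9$. For $k$-median and $k$-means we obtain ratios $7.5$ and $81$, and show that no bound valid for all $k$ and $d$ can be below $3+2\sqrt2\approx5.83$ and $17+12\sqrt2\approx33.97$, respectively. Finally, the number of subsets needed for a bounded ratio is exactly $3k-1$, for all three objectives, all $k\ge2$ and all $d\ge1$.

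**Keywords** Computational geometry · Clustering · Imprecise points · Ball packings

## 1 Introduction

The $k$-center, $k$-median and $k$-means problems ask for $k$ centers that serve a given point set as cheaply as possible. They measure the cost by the largest distance from a point to its center, the sum of these distances, and the sum of their squares, respectively. When the points come from measurements, we may only know a region containing each of them. Such *imprecise points* have been studied for many geometric problems; see Löffler's thesis [5].

Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian [1] asked whether the clusters can be fixed from the regions alone, leaving only the centers to be chosen once the points are revealed. They called this *preclustering*. For disjoint balls they showed that it loses only a constant factor, provided about three times as many clusters are allowed, and they left the gap between their upper and lower bounds open. We know of no later improvement of their bounds.

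A related problem is *clustering with neighborhoods*, studied in the plane by Huang, Klimenko and Raichel [4]. It asks for $k$ congruent disks of minimum radius that together meet every region. This concerns only the most favorable placement of the points, whereas a preclustering must work for every placement. Nevertheless, two of our constructions start from an optimal solution to that problem.

**Problem statement and notation.** Let $B=\{b_1,\dots,b_n\}$ be a set of pairwise disjoint closed balls in $\mathbb{R}^d$, where $b_j$ has center $c_j$ and radius $r_j$. We assume $n>k$. A *$B$-instance* is a set $P=\{p_1,\dots,p_n\}$ with $p_j\in b_j$. A partition $\mathcal C$ of $B$ into *preclusters* induces a partition of $P$, in which every part is served by its own best center. We call $\mathcal C$ an *$(f,\alpha)$-preclustering* if it has at most $f$ parts and, for every $B$-instance $P$, the resulting cost is at most $\alpha$ times that of an optimal $k$-clustering of $P$.

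To treat the three problems together, let $z=\infty,1,2$ for $k$-center, $k$-median and $k$-means, respectively. We write $\mathrm{cost}(\mathcal C,P)$ and $\mathrm{opt}(P)$ for the $\ell_z$-norm of the vector of point-to-center distances in the induced and in the optimal clustering. For $k$-means these are the *square roots* of the usual costs, so their quotient must be squared to get the approximation ratio.

Choose $k$ points, called *anchors*, that minimize $\|(\delta_1,\dots,\delta_n)\|_z$, where $\delta_j$ is the distance from the set $b_j$ to the nearest anchor. Let $\rho$ be this minimum. Assigning every ball to a nearest anchor splits $B$ into $k$ possibly empty *stars*. Since $n>k$ and $p_j\in b_j$, we have
$$0<\rho\le\mathrm{opt}(P)\qquad\text{for every $B$-instance }P. \tag{1}$$

**Our results.** The table compares our bounds with those of [1]. Its first four rows give the ratio for $3k$ preclusters, which is the subject of the main theorem of that paper [1, Theorem 6].

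| | Known [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| $k$-center, $d=2$ | $\le7+4\sqrt3\approx13.93$ | $4+2\sqrt3$ | $4+2\sqrt3$ |
| $k$-center, $d\ge3$ | $\le7+4\sqrt3$ | $4+2\sqrt6$ | $4+2\sqrt6$ |
| $k$-median | $\le7+4\sqrt3$ | $7.5$ | $3+2\sqrt2$ |
| $k$-means | $\le97+56\sqrt3\approx194$ | $81$ | $17+12\sqrt2$ |
| size needed for a bounded ratio | between $3k-3$ and $3k$ | $3k-1$ | $3k-1$ |

Section 2 treats $k$-center. The lower bounds there hold for each $k\ge9$; the only earlier lower bound for $3k$ preclusters was about $1.54$, for $k=2$. Section 3 treats $k$-median and $k$-means, where our lower bounds use growing $k$ and $d$. Section 4 determines the size needed for a bounded ratio.

We take from [1] the idea of spending $2k$ preclusters on single large balls. Our packing estimates start from the fact that a sum of vectors has nonnegative squared length, as in Rankin's bounds for spherical caps [6].

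## 2 The $k$-Center Problem

Put
$$R_3:=3+2\sqrt3\approx6.464,\qquad R_4:=2+\sqrt6\approx4.449,$$
and let $\alpha_2:=1+R_3=4+2\sqrt3$ and $\alpha_d:=2R_4=4+2\sqrt6$ for $d\ge3$. We start with the lower bound.

**Theorem 1.** *Let $d\ge2$, $k\ge9$ and $\alpha<\alpha_d$. Some set of disjoint balls in $\mathbb{R}^d$ has no $(4k-9,\alpha)$-preclustering for the $k$-center problem, and hence no $(3k,\alpha)$-preclustering.*

*Proof.* For $d=2$, a *group* consists of three mutually tangent disks of radius $R_3$, together with the unit disk that lies between them and touches all three. For $d\ge3$, a group consists of four mutually tangent balls of radius $R_4$. In both cases all four balls are within distance 1 of the group's center, and any two of them contain points at distance at least $2\alpha_d$.

Place $k-2$ groups far apart and decrease all radii by a small $\varepsilon>0$. There are $4k-8$ balls, so two of them share a precluster. Put their points at distance at least $2\alpha_d-2\varepsilon$, and put every other point as close as possible to its group's center. The preclustering costs at least $\alpha_d-\varepsilon$. The two special points and the $k-2$ group centers show that $\mathrm{opt}(P)\le1+\varepsilon$. Now let $\varepsilon$ tend to zero. □

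The following algorithm attains this bound.

> PRECLUSTER-BY-STARS$(B,k)$
> 1. Compute the anchors, the stars and $\rho$.
> 2. Using Lemma 3 or Lemma 4 below, split each star into at most three parts, each of which is a singleton or is contained in a ball of radius $\alpha_d\rho$.
> 3. Return all these parts.

The next three lemmas concern a single star, scaled so that $\rho=1$. Thus *$b_1,\dots,b_m$ are disjoint balls that meet the unit ball around the origin, and $r_1\ge\dots\ge r_m$.* Define
$$a_j:=1+r_j,\qquad u_j:=c_j/a_j,\qquad x_j:=r_j/a_j.$$
Then $|u_j|\le1$. For $i\ne j$, disjointness gives $2\langle c_i,c_j\rangle\le a_i^2+a_j^2-(r_i+r_j)^2=2a_ia_j-4r_ir_j$, that is,
$$\langle u_i,u_j\rangle\le1-2x_ix_j. \tag{2}$$

**Lemma 2.** *In every dimension the following hold, whenever the balls in question exist.*

*(i) $r_3\le R_3$ and $r_4\le R_4$.*

*(ii) If $r_3>1$, then $r_2\le K(r_3)$, where $K(r):=4+\frac{12}{r-1}+\frac8{(r-1)^2}$.*

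*(iii) If $r_4\ge3/2$, then $r_3\le3r_4(r_4+1)/(r_4^2-r_4+1)$.*

*Proof.* Let $U_\ell:=(u_1+\dots+u_\ell)/\ell$. By (2),
$$0\le|U_\ell|^2\le1-2(1-1/\ell)x_\ell^2 .$$
Hence $x_3^2\le3/4$ and $x_4^2\le2/3$, which is (i).

Next write $x=x_\ell$ and $y=x_{\ell+1}$. By (2) we have $\langle U_\ell,u_{\ell+1}\rangle\le1-2xy$, so
$$2xy-1\le\sqrt{1-2(1-1/\ell)x^2}.$$
The left side increases with $x$ and the right side decreases. For $\ell=2$ and $y>1/2$ they are equal at $x=4y/(1+4y^2)$. For $\ell=3$ and $y\ge3/5$ they are equal at $x=3y/(1+3y^2)$. These values are therefore upper bounds on $x$, and substituting $r_j=x_j/(1-x_j)$ gives (ii) and (iii). □

**Lemma 3.** *In every dimension, $b_3,\dots,b_m$ are contained in one ball of radius $2R_4$.*

*Proof.* As $r_3\le R_3<2R_4$, we may assume $m\ge4$. Let $A:=1+R_4=3+\sqrt6$ and $q:=-\frac A2(u_1+u_2)$. For $j\ge3$ and any $x\in[0,x_2]$, inequality (2) gives
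$$|c_j-q|^2\le a_j^2+2Aa_j(1-2xx_j)+A^2(1-x^2). \tag{3}$$

*Case 1: $r_3\le R_4$.* Fix $j\ge3$, take $x=x_j$, and write $a=a_j\in[1,A]$. Then $1-x^2=(2a-1)/a^2$. Subtracting the right side of (3) from $(2R_4-r_j)^2$ leaves
$$D(a)=(2A-1)^2-2(A-1)a-A\Big(8+\frac{2A-4}a-\frac A{a^2}\Big).$$
We have $D(A)=2A^2-12A+6=0$. Since $(a-1)/a^3\le4/27$,
$$D'(a)=-2(A-1)+A\,\frac{(2A-4)a-2A}{a^3}\le-2(A-1)+\tfrac4{27}A(2A-4)<0 .$$
So $D(a)\ge0$, and $b_j$ lies in the ball of radius $2R_4$ around $q$.

*Case 2: $r_3>R_4$.* Now we may take $x=R_4/A=\sqrt{2/3}$ in (3). This yields $|c_j-q|+r_j\le g(r_j)$ for all $j\ge3$, where
$$g(r):=r+\sqrt{(r-\sqrt6)^2+6+4\sqrt6}.$$
The function $g$ is increasing and convex, and $g(R_4)=2R_4$. Hence $b_4,\dots,b_m$ lie in the ball of radius $g(r_4)$ around $q$. The smallest ball containing this ball and $b_3$ has radius at most
$$\max\Big\{g(r_4),\ r_3,\ \tfrac12\big(g(r_3)+g(r_4)\big)\Big\}.$$
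The first two terms are at most $2R_4$ by Lemma 2(i), so it remains to show that $g(r_3)+g(r_4)\le4R_4$.

If $r_4\le1.6$, this follows from $g(R_3)+g(1.6)<12.12+5.67<4R_4$. Otherwise we use the identity
$$(17R_4-7r)(r^2-r+1)-30r(r+1)=(R_4-r)\big(7r^2-(10R_4-23)r+17\big),$$
which holds because $R_4^2=4R_4+2$. The last factor has negative discriminant and is thus positive. Lemma 2(iii) therefore gives $r_3\le L(r_4)$, where $L(r):=(17R_4-7r)/10$. The function $g(L(r))+g(r)$ is convex. It equals $4R_4$ at $r=R_4$, and it is less than $4R_4$ at $r=1.6$ because $L(1.6)<R_3$. So it is at most $4R_4$ at $r=r_4$. □

In the plane we save more by letting the second-largest disk share its precluster.

**Lemma 4.** *If $d=2$, then $b_2,\dots,b_m$ can be split into at most two parts, each of which is a singleton or is contained in a disk of radius $\alpha_2=1+R_3$.*

*Proof.* We may assume $m\ge4$. If $r_3\le3$, then $b_3,\dots,b_m$ lie within distance 7 of the origin and we are done. So assume $r_3>3$.

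Move $b_1,b_2,b_3$, one at a time, directly away from the origin until they touch the unit disk externally. This keeps all disks disjoint. Indeed, consider the distance from the center of another disk $b_j$ to a point moving along the ray from the origin through $c_i$. This distance is a convex function. It is at most $1+r_j<r_i+r_j$ at the origin and exceeds $r_i+r_j$ at $c_i$ (so $c_i\ne0$), and hence it exceeds $r_i+r_j$ beyond $c_i$. Call the moved disks $b_i'$. Their centers are $a_iv_i$, where $v_i:=u_i/|u_i|$, and (2) applies to them as well.

Let $s\ge0$ be minimal such that $b_4,\dots,b_m$ lie within distance $1+2s$ of the origin. Note that $s\le r_4$. We claim that
$$s\le\frac{2r_3+1}{r_3^2-r_3-1}. \tag{4}$$
If $s>0$, one of $b_4,\dots,b_m$ contains a disk of radius $s$ centered at $(1+s)v_0$, for some unit vector $v_0$. Put $y=s/(1+s)$. By (2), the angle between any two of $v_1,v_2,v_3$ is at least $2\arcsin x_3$, and each of them makes an angle of at least $2\arcsin\sqrt{x_3y}$ with $v_0$. Going once around the origin gives $4\arcsin x_3+4\arcsin\sqrt{x_3y}\le2\pi$. Thus $x_3y\le1-x_3^2$, which is (4).

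*Case 1: $r_3\le6$.* The disk $b_3$ and the disk of radius $1+2s$ around the origin fit together in a disk of radius $1+r_3+s$. The function $r+(2r+1)/(r^2-r-1)$ has derivative $r^2(r-3)(r+1)/(r^2-r-1)^2$, so it increases for $r\ge3$. By (4), $r_3+s\le6+\frac{13}{29}<R_3$. Hence the parts $\{b_2\}$ and $\{b_3,\dots,b_m\}$ will do.

*Case 2: $r_3>6$.* For distinct $i,l\le3$, inequality (2) bounds both $\langle u_i,u_l\rangle$ and $\langle v_i,v_l\rangle$ from above by $-23/49$. The three angles between $v_1,v_2,v_3$ thus exceed $117.9^\circ$, so each is less than $124.2^\circ$. It follows that
$$\langle v_i,v_l\rangle\ge-0.57,\qquad\text{and hence}\qquad|u_i|\ge\frac{23/49}{0.57}>0.82. \tag{5}$$
By Lemma 2(ii), $r_2\le K(r_3)\le K(6)=6.72$. Moreover $K(R_3)=R_3$, and $|K'(r)|<2/3$ for $r\ge6$. So $r_2-R_3\le\frac23(R_3-r_3)$, that is,
$$3r_2+2r_3\le5R_3. \tag{6}$$

For $i=2,3$, let $\zeta_i:=2r_i-R_3>5.5$ and let $D_i$ be the disk of radius $\alpha_2$ centered at $\zeta_iv_i$. It contains the original disk $b_i$ exactly when $0\le a_i-|c_i|\le2(\alpha_2-r_i)$. This holds, since (5) gives $a_i-|c_i|\le0.18\cdot7.72<1.4<2(\alpha_2-6.72)$. It now suffices to show that every $b_j$ with $j\ge4$ lies in $D_2$ or in $D_3$.

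Write $c=c_j$ and $r=r_j$. From $|c|-r\le1$, $|c|+r\le1+2s$ and (4) we get $|c|\le1+\frac{13}{29}<1.45$. For a unit vector $v$ and $\zeta>0$ we have
$$|c-\zeta v|\le\zeta-\langle c,v\rangle+\frac{|c|^2}{2\zeta}.$$
For each $l\le3$ the disk $b_j$ is disjoint from $b_l'$, so $r\le|c-a_lv_l|-r_l\le1-\langle c,v_l\rangle+|c|^2/14$. Since $1.45\,(\frac1{11}+\frac1{14})<\frac14$, we obtain
$$E_i:=|c-\zeta_iv_i|+r-\alpha_2\ \le\ 2(r_i-R_3)-\langle c,v_i+v_l\rangle+\tfrac14|c| \tag{7}$$
for $i\in\{2,3\}$ and $l\in\{1,2,3\}$. We must show that $E_2\le0$ or $E_3\le0$.

Suppose $c=\lambda v_3+\lambda'v_l$ with $\lambda,\lambda'\ge0$ and $l\in\{1,2\}$. Then (5) gives $\langle c,v_3+v_l\rangle\ge0.43(\lambda+\lambda')\ge0.43|c|$, so $E_3\le0$.

Otherwise $c$ is a nonnegative combination of $v_1$ and $v_2$. It is then a nonnegative combination of $v:=v_1+v_2$ and $v_l$, for some $l\in\{1,2\}$. By (6) and (7),
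$$3E_2+2E_3\le G(c):=\tfrac54|c|-\langle c,\,3v_2+2v_3+5v_l\rangle .$$
By (5), $G(v_l)\le\frac54-5+5\cdot0.57<0$. Also $\langle v,v_1\rangle=\langle v,v_2\rangle=|v|^2/2$ and $|v|^2\ge0.86$, so $G(v)\le\frac{13}4|v|-4|v|^2<0$. As $G$ is convex and positively homogeneous, $G(c)\le0$. Hence $E_2\le0$ or $E_3\le0$. □

**Theorem 5.** *Every set of disjoint balls in $\mathbb{R}^d$ has a $(3k,4+2\sqrt6)$-preclustering for the $k$-center problem. If $d=2$, it has a $(3k,4+2\sqrt3)$-preclustering. For fixed $k$ and $d$, these can be found in polynomial time.*

*Proof.* Lemmas 3 and 4 show that Step 2 of the algorithm can be carried out. A singleton costs nothing, and every other part costs at most $\alpha_d\rho\le\alpha_d\,\mathrm{opt}(P)$ by (1).

For the running time we assume, as usual, that algebraic problems of constant size take constant time. Step 2 is explicit. For Step 1 we use a set of candidate anchors, as [4] does in the plane. For a family of at least two disjoint balls, the function $q\mapsto\max_j(|q-c_j|-r_j)$ has a positive minimum. The minimizer is unique because balls are strictly convex. By Helly's theorem, some subfamily of at most $d+1$ balls has the same minimum, and therefore the same minimizer. These minimizers and the ball centers form $O(n^{d+1})$ candidates, and we try all $k$-tuples of them. □

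The $k$-center algorithm of [1] is faster. However, it uses the approximation scheme of Agarwal and Procopiuc [2], so it is not polynomial in $k$ either.

## 3 The $k$-Median and $k$-Means Problems

In this section $z\in\{1,2\}$. We again begin with a lower bound, which applies to any number of preclusters that is linear in $k$.

**Theorem 6.** *For every $\alpha<3+2\sqrt2$ there is a $\beta>0$ with the following property. For every $d$ and $k=2^d$, some set of disjoint congruent balls in $\mathbb{R}^d$ has no $(\beta k\log_2k,\alpha)$-preclustering for $k$-median and no $(\beta k\log_2k,\alpha^2)$-preclustering for $k$-means.*

*Proof.* Fix a small $\varepsilon>0$. Put a ball of radius $r=(1-\varepsilon)/(2\sqrt2)$ at the midpoint of each of the $n=\frac k2\log_2k$ edges of the cube $[0,1]^d$. The midpoints are at least $1/\sqrt2$ apart, so the balls are disjoint. Let $\gamma:=\frac12-r$, and consider a preclustering $\mathcal C$ with $f\le\varepsilon^4n/8$ parts.

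A precluster with $m$ balls is a subgraph of the cube with $m$ edges. Direct each of its edges toward an endpoint of smaller degree in this subgraph, breaking ties arbitrarily. A vertex of in-degree $D$ has $D$ neighbors of degree at least $D$, so $D\le\sqrt{2m}$. Place the point of each ball on its edge, at distance $\gamma$ from the head. Taking the $k$ vertices as centers shows that $\mathrm{opt}(P)\le n^{1/z}\gamma$.

Two distinct vertices of equal parity differ in at least two coordinates. For points with these heads, the absolute differences in two such coordinates add up to at least $2-2\gamma$. So the points are at least $\sqrt2(1-\gamma)$ apart. Now recall that any points $p_1,\dots,p_N,q$ satisfy
$$\sum_{i<j}|p_i-p_j|^2\le N\sum_i|p_i-q|^2. \tag{8}$$
Call a point *close* if it is within distance $(1-\varepsilon)(1-\gamma)$ of the center serving its precluster. If $N$ close points of one precluster have distinct heads of equal parity, then (8) gives $1-1/N\le(1-\varepsilon)^2$, so $N\le1/\varepsilon$. Hence a precluster with $m$ balls has at most $\frac2\varepsilon\sqrt{2m}$ close points. By the Cauchy–Schwarz inequality there are at most $\frac2\varepsilon\sqrt{2fn}\le\varepsilon n$ close points in total. Therefore
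$$\frac{\mathrm{cost}(\mathcal C,P)}{\mathrm{opt}(P)}\ge(1-\varepsilon)^2\,\frac{1-\gamma}\gamma,$$
which tends to $3+2\sqrt2$ as $\varepsilon\to0$. □

For the upper bounds we keep the algorithm of [1] and replace the geometric inequality behind its analysis. That analysis bounds the radii of the balls in terms of their distances to a center by looking at three balls at a time. We instead prove a constraint on all the balls at each scale $t$, and integrate it over $t$.

For a ball of radius $r>0$ at distance $\delta\ge0$ from the origin, and for $t>0$, define
$$w:=\delta(\delta+2r),\qquad\kappa(t):=\frac{t^2+w}{2rt},\qquad\varphi(t):=\big(1-\kappa(t)^2\big)_+,\qquad\psi(t):=t\big(1-\kappa(t)\big)_+,$$
where $y_+=\max(y,0)$. A subscript $j$ refers to the ball $b_j$.

**Lemma 7.** *For disjoint balls $b_1,\dots,b_m$ of positive radii, with $m\ge3$, and every $t>0$,*

*(i) $\sum_j\varphi_j(t)\le2$;*

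*(ii) $\sum_{j\ge4}\psi_j(t)\le t\cdot\min\{2,\ \kappa_1(t)+\kappa_2(t)+\kappa_3(t)-\sqrt3\}$.*

*Proof.* We have $|c_j|^2\le w_j+r_j^2$. For $i\ne j$, disjointness then gives $2\langle c_i,c_j\rangle\le w_i+w_j-2r_ir_j$. Summing over any $\ell\ge3$ of the balls,
$$0\le\Big|\sum\frac{c_j}{r_j}\Big|^2\le\Big(\sum\frac1{r_j}\Big)\Big(\sum\frac{w_j}{r_j}\Big)-\ell(\ell-2).$$
By the inequality of arithmetic and geometric means, these $\ell$ balls satisfy
$$\sum\kappa_j(t)=\frac t2\sum\frac1{r_j}+\frac1{2t}\sum\frac{w_j}{r_j}\ge\sqrt{\ell(\ell-2)}. \tag{9}$$

For (i), take the $\ell$ balls with $\kappa_j(t)<1$. The claim is trivial if $\ell\le2$. Otherwise (9) and the Cauchy–Schwarz inequality give $\sum\kappa_j(t)^2\ge\ell-2$, as required.

The first bound in (ii) follows from (i), since $\psi_j(t)\le t\varphi_j(t)$. For the second, apply (9) to $b_1,b_2,b_3$ and all other balls with $\kappa_j(t)<1$, and use that $\ell-\sqrt{\ell(\ell-2)}\le3-\sqrt3$ for $\ell\ge3$. □

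With $T:=1/\sqrt3$, we give each ball the two weights
$$\Phi:=\frac34\int_0^{2/3}\varphi(t)\,dt+\frac7{12}\,\varphi(2/3),\qquad\Psi:=\frac{15}8\int_0^T\psi(t)\,dt+3\,\psi(T).$$

**Lemma 8.** *If $0<r\le1$ and $\delta\le r/3$, then $\Phi\ge r-3\delta$ and $\Psi\ge r^2-16\delta^2$. If moreover $r=1$, then $\Phi\ge1-\frac{13}4\delta+\frac16w$.*

*Proof.* First let $r=1$, so that $w\le\frac73\delta\le\frac79$. Put $h:=\sqrt{1-w}$ and $t_\pm:=1\pm h$. Then $t_-<T<2/3<t_+$. Both $\varphi$ and $\psi$ vanish outside $[t_-,t_+]$, and on this interval
$$\varphi(t)=\frac{(t_+^2-t^2)(t^2-t_-^2)}{4t^2},\qquad\psi(t)=\frac{(t_+-t)(t-t_-)}2 .$$
There $\varphi$ has the antiderivative $F(t)=(1-\frac w2)t-\frac{t^3}{12}+\frac{w^2}{4t}$, and $F(t_\pm)=\frac23(1\pm h^3)$.

The derivative of $h^3$ with respect to $\delta$ is $-3(1+\delta)h=-3\sqrt{1-w^2}\ge-3$, so $h^3\ge1-3\delta$. Consequently
$$\frac34\int_0^\infty\varphi=h^3\ge1-3\delta,\qquad\frac{15}8\int_0^\infty\psi=\frac54h^3\ge\frac54(1-3\delta)\ge1-16\delta^2. \tag{10}$$
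Evaluating $F$ and $\varphi$ at $2/3$, and using $w\le7/9$, we find
$$\Phi=1-\frac{1-h^3}2-\frac{13}{24}w-\frac3{64}w^2\ \ge\ 1-\frac32\delta-\frac{37}{64}w .$$
Since $w\le\frac73\delta$, the right side is at least $1-3\delta$, and also at least $1-\frac{13}4\delta+\frac{11}{64}w$. Furthermore,
$$\Psi\ge3\psi(T)\ge1.23-3\delta-\tfrac32\delta^2\ge1-16\delta^2 .$$
This proves the lemma for $r=1$.

Still for a unit ball, define
$$H_1(t):=\frac34\int_0^t\varphi+\frac78\,t\varphi(t),\qquad H_2(t):=\frac{15}8\int_0^t\psi+\frac3T\,t\psi(t).$$
Then $H_1(2/3)=\Phi$ and $H_2(T)=\Psi$. For $t\ge t_+$ both functions are constant, with the values computed in (10). On $(t_-,t_+)$ the functions
$$\frac{t\varphi'(t)}{\varphi(t)}=\frac{2t^2}{t^2-t_-^2}-\frac{2t^2}{t_+^2-t^2}-2,\qquad\frac{t\psi'(t)}{\psi(t)}=\frac t{t-t_-}-\frac t{t_+-t}$$
are decreasing, and hence so are $H_1'/\varphi$ and $H_2'/\psi$. So on any closed subinterval of $[t_-,t_+]$, each $H_i$ attains its minimum at an endpoint. Therefore
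$$H_1(t)\ge1-3\delta\quad\text{for }t\ge2/3,\qquad H_2(t)\ge1-16\delta^2\quad\text{for }t\ge T. \tag{11}$$

Now consider a ball of radius $r\le1$ at distance $\delta$, and let $H_1,H_2$ belong to a unit ball at distance $\delta/r$. Rescaling $t$ gives $\Phi=rH_1(2/(3r))$ and $\Psi=r^2H_2(T/r)$. So (11) completes the proof. □

**Lemma 9.** *Let $b_1,\dots,b_m$ be disjoint balls in $\mathbb{R}^d$ with $r_1\ge\dots\ge r_m$, and let $\delta_j$ be the distance from a fixed point to $b_j$. Then*
$$\sum_{j\ge3}r_j\le\frac{13}4\sum_{j\ge1}\delta_j\qquad\text{and}\qquad\sum_{j\ge3}r_j^2\le16\sum_{j\ge1}\delta_j^2 .$$

*Proof.* Take the fixed point as the origin, and put $\mu_1:=13/4$ and $\mu_2:=4$. We prove $\sum_{j\ge3}r_j^z\le\sum_j(\mu_z\delta_j)^z$ by induction on $m$. It is trivial if $m\le2$ or $r_3=0$.

Otherwise, scale so that $r_3=1$. Replace each of $b_1,b_2$ by a unit ball inside it that contains its point nearest to the origin. This changes neither side of the inequality. If some ball now has $r_j\le\mu_z\delta_j$, delete it. The left side drops by $r_j^z$ and the right side by at least as much, so the claim follows by induction.

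We may thus assume that all radii are positive and $\delta_j\le r_j/3$ for all $j$, so Lemma 8 applies to every ball. Let $W:=w_1+w_2+w_3$. Since $r_1=r_2=r_3=1$, Lemma 7(ii) reads
$$\sum_{j\ge4}\psi_j(t)\le\min\Big\{2t,\ \tfrac12(1-\sqrt3\,t)^2+\tfrac12(W-1)\Big\}. \tag{12}$$
Taking $t=T$ shows that $W\ge1$.

Let $z=1$. Lemma 7(i) gives $\sum_j\Phi_j\le2(\frac12+\frac7{12})=\frac{13}6$, while Lemma 8 gives
$$\sum_j\Phi_j\ge3+\frac W6+\sum_{j\ge4}r_j-\frac{13}4\sum_j\delta_j .$$
As $W\ge1$, we obtain $1+\sum_{j\ge4}r_j\le\frac{13}4\sum_j\delta_j$, which is the claim.

Let $z=2$. We use the first bound in (12) for $t\le1/7$ and the second for $1/7\le t\le T$. By Lemma 8,
$$\begin{aligned}\sum_{j\ge4}(r_j^2-16\delta_j^2)\le\sum_{j\ge4}\Psi_j&\le\frac{15}8\Big(\frac1{49}+\frac{(1-\sqrt3/7)^3}{6\sqrt3}\Big)+\Big(\frac{15}{16}\big(T-\tfrac17\big)+\frac32\Big)(W-1)\\&\le0.12+2(W-1).\end{aligned}$$
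For a unit ball, $\delta^2=(\sqrt{1+w}-1)^2$ is a convex function of $w$. Its tangent at $w=1/3$ gives
$$16(\delta_1^2+\delta_2^2+\delta_3^2)\ge48\Big(\frac2{\sqrt3}-1\Big)^2+16\Big(1-\frac{\sqrt3}2\Big)(W-1)\ge1.12+2(W-1).$$
The last two displays together give $1+\sum_{j\ge4}r_j^2\le16\sum_j\delta_j^2$. □

**Theorem 10.** *Every set of disjoint balls in $\mathbb{R}^d$ has a $(3k,7.5)$-preclustering for $k$-median and a $(3k,81)$-preclustering for $k$-means. For fixed $d$ and $\varepsilon>0$, and arbitrary $k$, the ratios $7.5+\varepsilon$ and $81+\varepsilon$ can be achieved in polynomial time.*

*Proof.* We may assume $n>3k$ and $r_1\ge\dots\ge r_n$. Following [1], make $b_1,\dots,b_{2k}$ singletons, and partition the other balls by a $k$-clustering of their centers whose $\ell_z$-cost is within a factor $\gamma\ge1$ of optimal. Let $S:=\|(r_{2k+1},\dots,r_n)\|_z$, and let $P$ be a $B$-instance.

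Replacing $p_j$ by $c_j$ for all $j>2k$, or conversely, changes the $\ell_z$-cost of any partition by at most $S$. Hence, as in [1, Lemma 3 and Remark 2],
$$\mathrm{cost}(\mathcal C,P)\le\gamma\big(\mathrm{opt}(P)+S\big)+S .$$

Now apply Lemma 9 to the balls of each optimal cluster of $P$, with the cluster's center as the fixed point, and sum over the clusters. At most $2k$ radii are left out on the left side, and each $\delta_j$ is at most the distance from $p_j$ to its center. So $S\le\mu_z\,\mathrm{opt}(P)$.

For $\gamma=1$ this gives the ratios $1+2\mu_1=7.5$ and $(1+2\mu_2)^2=81$. In fixed dimension, any constant $\gamma>1$ can be achieved in polynomial time for both objectives [3], which proves the last statement. □

## 4 The Minimum Number of Preclusters

The lower bound $3k-3$ of [1] uses groups of three intervals, with a tiny interval between two long ones. We gain two more preclusters from a group of five intervals, which acts as two clusters at one scale and as a single cluster at a larger scale.

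**Theorem 11.** *For every $k\ge2$, $d\ge1$ and $\alpha$, some set of disjoint balls in $\mathbb{R}^d$ has no $(3k-2,\alpha)$-preclustering for any of the three objectives.*

*Proof.* We describe intervals on a line. For $d>1$, take the balls that have these intervals as diameters. Let $0<\varepsilon<1/8$ and $M=1/\varepsilon$, and put
$$I^-(x)=[x-M,\,x-2\varepsilon],\qquad I^0(x)=[x-\varepsilon,\,x+\varepsilon],\qquad I^+(x)=[x+2\varepsilon,\,x+M].$$
We call the intervals $I^\pm(x)$ *long*. The set $B$ consists of the five intervals
$$I^-(0),\quad I^0(0),\quad[2\varepsilon,1-2\varepsilon],\quad I^0(1),\quad I^+(1),$$
together with $I^-(x),I^0(x),I^+(x)$ for $x=10iM$, $1\le i\le k-2$. Call $0$, $1$ and the points $10iM$ *sites*. There are $k$ sites, and each interval is within $2\varepsilon$ of one of them. Since $n=3k-1$, two intervals share a precluster.

Suppose neither of them is long. The interval $[2\varepsilon,1-2\varepsilon]$ can use either of the sites $0$ and $1$. So we can put every point within $2\varepsilon$ of a site in such a way that our two intervals use different sites. Then $\mathrm{cost}(\mathcal C,P)\ge1/4$ and $\mathrm{opt}(P)\le2\varepsilon n$.

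Suppose one of them is long. Put its point at distance $M$ from its site, and every other point within $2\varepsilon$ of a site. Then $\mathrm{cost}(\mathcal C,P)\ge M/4$. Using the exceptional point and all sites except $1$ as centers shows that $\mathrm{opt}(P)\le2n$.

In both cases $\mathrm{cost}(\mathcal C,P)/\mathrm{opt}(P)\ge1/(8\varepsilon n)$, which is unbounded as $\varepsilon\to0$. □

To match this bound we must save one of the $2k$ singletons. The ball that loses its own precluster may be arbitrarily large compared with $\mathrm{opt}(P)$. We show that in this case the optimal clustering of $P$ is forced to respect the stars, so that nothing is lost.

> PRECLUSTER-MINIMAL$(B,k)$
> 1. Take the anchors and stars for the objective at hand. Call the two largest balls of each star *large*, breaking ties arbitrarily, and call all other balls *small*. In a star with at most two balls, every ball is large.
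> 2. Make each large ball a singleton, and form one precluster from the small balls of each star that has any.
> 3. If every star has a small ball, take a large ball of minimum radius $\tau$ and merge it with the small balls of its own star.

**Theorem 12.** *Every set of disjoint balls in $\mathbb{R}^d$ has a $(3k-1,\alpha)$-preclustering, where $\alpha=49$ for $k$-center, $\alpha=56$ for $k$-median, and $\alpha=2500$ for $k$-means.*

*Proof.* The output $\mathcal C$ has at most $3k-1$ parts. Fix a $B$-instance $P$ and scale so that $\mathrm{opt}(P)=1$. By (1) we have $\rho\le1$, so every ball is within distance 1 of its anchor. Put $\mu_\infty:=R_3$. By Lemmas 2(i) and 9, applied to each star, the radii of the small balls form a vector of $\ell_z$-norm at most $\mu_z$.

*Case 1: no merge takes place, or $\tau\le24$.* Serve every non-singleton precluster from its anchor. The point $p_j$ is within distance $\delta_j+2r_j$ of its anchor, so
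$$\mathrm{cost}(\mathcal C,P)\le1+2\,\|(\mu_z,24)\|_z .$$
This is $49$ for $z=\infty$, less than $56$ for $z=1$, and less than $50$ for $z=2$.

*Case 2: a merge takes place and $\tau>24$.* Fix an optimal clustering of $P$. Every point is within distance 1 of its center, so by Lemma 2(i) no cluster contains the points of three large balls. There are $2k$ large balls, so every cluster contains the points of exactly two.

Let $b_j$ be a small ball and let $o$ be its anchor. Since $K(r)\le24$ for $r\ge2$, Lemma 2(ii) applied to the star of $o$ gives $r_j<2$. Thus $|p_j-o|\le5$, and both large balls in the optimal cluster of $p_j$ are within distance 7 of $o$.

Suppose one of these two balls belongs to another star. Together with the two large balls in the star of $o$, we get three disjoint balls of radius greater than 24, at distances at most $1$, $1$ and $7$ from $o$. Shrink each to radius 24, keeping its point nearest to $o$. The three centers are then more than 48 apart, and they lie within distances $25$, $25$ and $31$ of $o$. By (8),
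$$2304=48^2\le25^2+25^2+31^2=2211,$$
a contradiction.

So every small ball is in the same optimal cluster as both large balls of its star. Every star has a small ball, so each star lies within a single optimal cluster. Hence $\mathcal C$ refines the optimal clustering, and $\mathrm{cost}(\mathcal C,P)\le\mathrm{opt}(P)$. □

## 5 Concluding Remarks

We have determined how many preclusters are needed for a bounded ratio, and the best $k$-center ratio with $3k$ preclusters for every $d\ge2$ and $k\ge9$. By Theorem 1, this ratio does not improve even with $4k-9$ preclusters.

Our ratios for the other two objectives are not known to be tight. With $3k$ preclusters, the best bound valid for all $k$ and $d$ lies between $3+2\sqrt2$ and $7.5$ for $k$-median, and between $17+12\sqrt2$ and $81$ for $k$-means. We have not optimized the constants in Theorem 12, and we make no claim about the running time of that construction. It also remains open whether the ratios of Theorem 5 can be reached in time polynomial in both $n$ and $k$. Computing the anchors is NP-hard already in the plane [4], but a good preclustering might be found without them.
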